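# An Order-Optimal Switching Observer for Safety of Linear Systems under Sensor Denial-of-Service Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work concerns safety of linear systems when some sensors are blocked by detected Denial-of-Service (DoS) attacks, which last at most $T_a$ and are separated by at least $T_{na}$. Jimenez Leudo, Garg, Sanfelice and Cardenas bounded the noise-free error of a switching observer under a condition coupling $T_a$ and $T_{na}$. Assuming only detectability, we remove that condition, admit disturbances and sensor noise of size $\delta$, and determine the best error bound over all causal estimators. For an initial error $\bar E$ and $\delta=0$, the infimum is $\Gamma\bar E$, where $\Gamma$ is explicit and independent of $T_{na}$. For any $\delta$ and $T_{na}\le1$, it is $\bar E+\delta T_{na}^{-k}$, up to factors depending only on the plant and $T_a$. The integer $k$ is determined by the multiple zeros of the plant's free responses. A Riccati-based switching observer gives both upper bounds. If the safe set is bounded and contains the compact sublevel set of a strict control barrier function, the resulting feedback is safe for small $\bar E$ and noise of order $T_{na}^k$, and no controller improves this order.

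## I. Introduction

A DoS attack on the sensors of a cyber-physical system forces the controller to act on a prediction of the state. To remain safe, the controller must reserve a margin for the error of this prediction. The required margin depends on how long attacks last and on how little time is left between them.

The starting point of this work is [1], where an observer switches between two constant gains. Let $\gamma_1$ bound the decay of its error between attacks, and let $\gamma_2$ bound the growth during an attack. Theorem 1 of [1] states that, without noise,
$$\gamma_1(T_{na})\gamma_2(T_a)\le1\quad\Longrightarrow\quad |e(t)|\le\gamma_1(0)\gamma_2(T_a)\bar E\quad\text{for all }t\ge0. \tag{1}$$
Theorem 2 of [1] combines (1) with a control barrier function (CBF) [2]. Noise and tighter bounds are left there as future work.

Convergence of observers with intermittent data is well studied. Finite-time observers are used against DoS in [3]. In [4], fast switching observers handle observable systems with two alternating output channels, using gains computed from the cycle lengths. Observability under sufficiently dense irregular sampling is proved in [5], and the effect of oscillatory modes under random packet loss is characterized in [6]. Worst-case estimation is treated in [7] for discrete-time DoS, and in [8], [9] for finite sets of samples. These results do not identify the optimal error when an adversary places arbitrarily short measurement windows.

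On the control side, output-feedback CBF methods turn an estimation error bound into a safety guarantee [10]–[12]. Discrete-time safety under missing or corrupted measurements is studied in [13], [14].

In this paper, we determine the error bound itself, for linear time-invariant plants whose attacks are detected as they occur. The contributions are the following.

- For every detectable plant and all $T_a,T_{na}>0$, Theorem 1 replaces (1) by upper and lower bounds. They match in the constant without noise, and in the power of $T_{na}$ with noise. The upper bounds allow attacks of unlimited frequency. The lower bounds use only the attacks of [1] and apply to nonlinear estimators.
- The overshoot of our observer stays bounded as $T_{na}\to0$. For a planar example, every observer of the form used in [1] has overshoot at least $1/(15T_{na})$.
- Given a bounded safe set and a strict CBF, Theorem 2 finds the largest tolerable noise up to a constant factor. For observable, stabilizable plants with compact convex constraints around the origin, Theorem 3 characterizes the safe initial sets up to an arbitrarily small contraction.

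The observer is a Kalman–Bucy filter with exponential forgetting [15], [16], analyzed through its classical minimum-energy interpretation [17]. The new ingredients are the weight it assigns to the vulnerable sensors and an observability inequality that is uniform in $T_{na}$.

**Notation.** We write $|\cdot|$ for the Euclidean norm and the induced norm, $|I|$ for the length of an interval, and $\mathbb B$ for the closed unit ball. For a subspace $\mathcal N$, let $\|Y\|_{\mathcal N}:=\max\{|Y\xi|:\xi\in\mathcal N\cap\mathbb B\}$.

## II. Preliminaries

Signals are measurable, and solutions are locally absolutely continuous. An *estimator* is any map that produces $\hat x(t)$ from the initial estimate and the inputs, attack times and available measurements on $[0,t)$. A *controller* is any causal map from such data to admissible inputs.

**Definition 1 (Safety).** A controller is *safe from $X_0$* for a closed set $S$ if the following holds for each $x(0)\in X_0$ and all admissible attacks and perturbations: a closed-loop solution exists, and every solution extends to $[0,\infty)$ and remains in $S$.

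We need a weighted form of the standard sublevel set estimate; compare [18].

**Lemma 1.** *Let $I$ be a compact interval, $j\ge0$ an integer and $m>0$. Let $f_l\to f$ in $C^j(I;\mathbb R^p)$. Suppose $\tau_l\in(0,1]$, $0\le w_l\le1/\tau_l$ and $\int_Iw_l\ge m$. If $\tau_l^{-2j}\int_Iw_l|f_l|^2\to0$, then $f,\dot f,\dots,f^{(j)}$ have a common zero in $I$.*

*Proof.* Suppose not. Then there are $a>0$ and a partition of $I$ into $N$ closed intervals with the following property. On each interval there are a fixed $i\le j$ and a fixed component $g_l$ of $f_l$ such that $|g_l^{(i)}|\ge a$ for all large $l$.

By Markov's inequality, there are $\epsilon_l\to0$ such that $E_l:=\{t\in I:|f_l(t)|\le\epsilon_l\tau_l^j\}$ satisfies $\int_{E_l}w_l\ge m/2$. Hence $E_l$ meets one of the intervals in a set of measure at least $m\tau_l/(2N)$. This set contains $i+1$ points that are pairwise at least $m\tau_l/(2N(j+1))$ apart.

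The divided difference of $g_l$ at these points is $O(\epsilon_l\tau_l^{j-i})$, which tends to zero. By the mean value theorem its modulus is at least $a/i!$, a contradiction. ∎

## III. Problem Formulation

### A. System Model

Consider
$$\dot x=Ax+Bu+d,\qquad y_s=\tilde Cx+v_s,\qquad y_a=\bar Cx+v_a, \tag{2}$$
with $x\in\mathbb R^n$ and $u\in\mathcal U$. The output $y_s$ is secured and may be absent, while $y_a$ is vulnerable. Let $C$ be obtained by stacking $\tilde C$ and $\bar C$. The perturbations and the initial estimate $\hat x_0$ are arbitrary subject to
$$|d(t)|,\ |v_s(t)|,\ |v_a(t)|\le\delta,\qquad |x(0)-\hat x_0|\le\bar E .$$
The model of [1] is the case $\delta=0$.

### B. Attack Model

The output $y_a$ is unavailable on a set $\mathcal T_a\subset[0,\infty)$. Put $\sigma(t)=0$ on $\mathcal T_a$ and $\sigma(t)=1$ elsewhere. As in [1], the current value of $\sigma$ is known. Given $T_a,T_{na}>0$, we use two classes of attacks.

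- The class $\mathcal D$ of [1] consists of unions of intervals $[t_1^i,t_2^i)$ of length at most $T_a$, separated by at least $T_{na}$, with $t_1^1=0$ or $t_1^1\ge T_{na}$. The empty union is allowed.
- The class $\mathcal M$ consists of the measurable sets that occupy measure at most $T_a$ in every interval of length $T_a+T_{na}$.

An interval meeting two attacks of $\mathcal D$ contains the gap between them, so $\mathcal D\subset\mathcal M$. For $\mathcal T_a\in\mathcal M$ and every interval $I\subset[0,\infty)$ of length $T_a+s$,
$$\int_I\sigma\ge\min\{s,T_{na}\}. \tag{3}$$
Throughout, $\tau:=\min\{1,T_{na}\}$.

### C. Problem Statement

**Problem (⋆).** Given (2), $T_a$, $T_{na}$ and a closed set $S$:

1. Find the smallest uniform bound on $e=x-\hat x$ that an estimator can guarantee.
2. Find the noise levels and initial sets for which a safe controller exists, and construct one.

### D. Proposed Solution

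**Assumption 1.** The pair $(C,A)$ is detectable.

Let $\mathcal N$ and $\mathcal N_0\subset\mathcal N$ be the unobservable subspaces of $(\tilde C,A)$ and $(C,A)$, respectively. Split $\mathcal N=\mathcal N_+\oplus\mathcal N_-$ into the $A$-invariant subspaces for the eigenvalues with nonnegative and negative real part.

Two quantities govern the solution. The first is
$$\Gamma:=\max\Big\{1,\ \max_{0\le t\le T_a}\|e^{At}\|_{\mathcal N},\ \sup_{t\ge0}\|e^{At}\|_{\mathcal N_0}\Big\}, \tag{4}$$
which is finite under Assumption 1.

For the second, let $Z_j:=\{\xi:\bar CA^i\xi=0\text{ for }0\le i<j\}$, with $Z_0=\mathbb R^n$. Thus $e^{At}\xi\in Z_j$ means that the vulnerable output of this free motion has a zero of order at least $j$ at time $t$.

**Definition 2 (Hiding index).** A vector $\xi$ is *$j$-hidden on an interval $I$* if every closed subinterval of $I$ of length $T_a$ contains a time $t$ with $e^{At}\xi\in Z_j$. The *hiding index* $k$ is the largest $j$ for which some nonzero $\xi\in\mathcal N_+$ is $j$-hidden on $(-\infty,0]$. If $\mathcal N_+=\{0\}$, set $k=0$.

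We have $\mathcal N\cap Z_n=\mathcal N_0$, and Assumption 1 gives $\mathcal N_+\cap\mathcal N_0=\{0\}$. Hence $k\le n-1$. The vectors that are $j$-hidden on a given interval form a closed set, invariant under scaling.

An attacker can leave the sensors available only near the zeros of a hidden motion, where its output has size $\tau^k$. Our approach is to construct an observer for which no attack is worse than this one by more than a constant factor. A barrier condition is then imposed on the true state.

## IV. Switching Observer Design

Assumption 1 holds throughout this section. Fix $\lambda>0$ such that $F:=A+\lambda I_n$ is Hurwitz on $\mathcal N_-$. For a parameter $\rho>0$, the observer is
$$\begin{aligned}
\dot b&=1-b-w,\qquad w=\sigma b/\tau, & b(0)&=1,\\
\dot P&=FP+PF^\top+I_n-PRP, & P(0)&=\rho I_n,\\
\dot{\hat x}&=A\hat x+Bu+P\tilde C^\top(y_s-\tilde C\hat x)+wP\bar C^\top(y_a-\bar C\hat x),\quad & \hat x(0)&=\hat x_0,
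\end{aligned}\tag{5}$$
where $R:=\tilde C^\top\tilde C+w\bar C^\top\bar C$.

During attacks $w=0$, so $y_a$ is not used. The scalar $b$ is a budget that refills during attacks and is spent when measurements return.

The Riccati equation can be written as $\dot P=(F-PR/2)P+P(F-PR/2)^\top+I_n$, so $P(t)$ is positive definite. It is bounded above by the solution with $R=0$, and therefore exists for all $t\ge0$.

Below, $c$ denotes positive constants that depend only on $A,\tilde C,\bar C,T_a$ and $\lambda$.

### A. Analysis of the Switching Weight

The total weight on an interval slightly longer than $T_a$ is bounded above and below, uniformly in $T_{na}$.

**Lemma 2.** *Let $\mathcal T_a\in\mathcal M$. Then $0\le w\le1/\tau$, and $\int_Iw\le|I|+1$ for every interval $I\subset[0,\infty)$. If $|I|=T_a+2s$ with $0<s\le1$, then $\int_Iw\ge s^2/4$.*

*Proof.* The interval $[0,1]$ is invariant for $b$. This and $w=1-b-\dot b$ give the first two claims.

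Let $t_0$ be the left endpoint of $I$, and put $m=\int_Iw$. For $t\in I$ with $t\ge t_0+s$,
$$b(t)\ge\int_{t_0}^te^{-(t-t')}(1-w(t'))\,dt'\ge1-e^{-s}-m\ge s/2-m .$$
By (3), the attack-free times in this range have measure at least $\min\{s,T_{na}\}\ge s\tau$. Thus $m\ge s(s/2-m)$, which gives $m\ge s^2/4$. ∎

### B. Analysis under Attacks

For a function $z$ with square-integrable derivative, define
$$J_I(z):=\int_I\big(|\dot z-Fz|^2+|\tilde Cz|^2+w|\bar Cz|^2\big)\,dt .$$
The main step is the following observability inequality.

**Lemma 3.** *There are $c,\mu>0$, independent of $T_{na}$, such that for every $\mathcal T_a\in\mathcal M$, $t\ge0$ and $z$,*
$$|z(t)|\le c\big(e^{-\mu t}|z(0)|+\tau^{-k}J_{[0,t]}(z)^{1/2}\big). \tag{6}$$

*Proof. Step 1: choice of a horizon.* We claim that there is $H>T_a$ such that no unit vector $\xi\in\mathcal N$ with $|e^{FH}\xi|\ge1/2$ is $(k+1)$-hidden on $[0,H]$.

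Otherwise, take such vectors $\xi_l$ for horizons $H_l\to\infty$. The unit vectors $e^{FH_l}\xi_l/|e^{FH_l}\xi_l|$ are $(k+1)$-hidden on $[-H_l,0]$. Their $\mathcal N_-$ components tend to zero, because $F$ is Hurwitz on $\mathcal N_-$ and the denominators are at least $1/2$. Any limit point is a unit vector of $\mathcal N_+$ that is $(k+1)$-hidden on $(-\infty,0]$. This contradicts Definition 2.

*Step 2: free motions.* We claim that there is $c>0$ such that, for all $T_{na}$, all $\mathcal T_a\in\mathcal M$ and all $t_0\ge0$, every solution of $\dot\zeta=F\zeta$ with $|\zeta(t_0+H)|\ge|\zeta(t_0)|/2$ satisfies
$$J_{[t_0,t_0+H]}(\zeta)\ge c\,\tau^{2k}|\zeta(t_0)|^2. \tag{7}$$

Suppose not, and translate the intervals to $[0,H]$. We obtain $\tau_l\in(0,1]$, weights $w_l$ satisfying the bounds of Lemma 2, and unit vectors $\xi_l\to\xi$ with $|e^{FH}\xi|\ge1/2$, such that
$$\tau_l^{-2k}\int_0^H\big(|\tilde Ce^{Ft}\xi_l|^2+w_l|\bar Ce^{Ft}\xi_l|^2\big)\,dt\to0 .$$
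The first term gives $\xi\in\mathcal N$.

By Step 1, the closed set $\{t:e^{At}\xi\in Z_{k+1}\}$ misses a closed subinterval of $[0,H]$ of length $T_a$. Since $H>T_a$, it also misses a closed interval $I\subset[0,H]$ of length $T_a+2s$, for some $s\in(0,1]$.

Lemma 2 gives $\int_Iw_l\ge s^2/4$. By Lemma 1 with $j=k$, the function $\bar Ce^{Ft}\xi=e^{\lambda t}\bar Ce^{At}\xi$ has a zero of order at least $k+1$ in $I$. This contradicts the choice of $I$.

*Step 3: arbitrary functions.* On $I=[t_0,t_0+H]$, put $\zeta(t)=e^{F(t-t_0)}z(t_0)$. Variation of constants gives $\max_I|z-\zeta|\le cJ_I(z)^{1/2}$. Since $\int_Iw\le H+1$, it follows that $J_I(\zeta)\le cJ_I(z)$.

Either $|\zeta(t_0+H)|<|z(t_0)|/2$, or (7) applies. In both cases,
$$|z(t_0+H)|\le\tfrac12|z(t_0)|+c\,\tau^{-k}J_I(z)^{1/2}.$$
Iterate over $t_0=0,H,2H,\dots$ and sum the geometric series. On the last incomplete interval, use variation of constants. This proves (6) with $\mu=(\ln2)/H$. ∎

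We now apply this inequality to the observer.

**Lemma 4.** *Let $\mathcal T_a\in\mathcal M$ and $t\ge0$. There is a function $z$ with*
$$|z(t)|^2=|P(t)|,\qquad |z(0)|^2/\rho+J_{[0,t]}(z)=1. \tag{8}$$
*Moreover, for every input and with $c_\lambda:=2(1-e^{-2\lambda})^{-1/2}$,*
$$|P(t)|^{1/2}\le c\big(\sqrt\rho\,e^{-\mu t}+\tau^{-k}\big), \tag{9}$$
$$|e(t)|\le|P(t)|^{1/2}\big(e^{-\lambda t}\bar E/\sqrt\rho+c_\lambda\delta\big). \tag{10}$$

*Proof.* The inverse $W=P^{-1}$ satisfies $\dot W=-WF-F^\top W-W^2+R$. Along $\dot z=(F+W)z$,
$$\frac{d}{dt}\,z^\top Wz=|Wz|^2+z^\top Rz,$$
which is the integrand of $J$. Choose the terminal value $z(t)$ to be a leading eigenvector of $P(t)$ of length $|P(t)|^{1/2}$. Integration gives (8), and (6) then gives (9).

The error satisfies $\dot e=(A-PR)e+d-P\tilde C^\top v_s-wP\bar C^\top v_a$. For $V=e^\top We$, completing squares yields
$$\begin{aligned}\dot V={}&-2\lambda V-|We-d|^2-|\tilde Ce+v_s|^2-w|\bar Ce+v_a|^2\\&+|d|^2+|v_s|^2+w|v_a|^2\\ \le{}&-2\lambda V+(2+w)\delta^2 .\end{aligned}$$
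By Lemma 2, the integral of $2+w$ over a unit interval is at most $4$. Hence $V(t)\le e^{-2\lambda t}\bar E^2/\rho+c_\lambda^2\delta^2$. Since $|e|^2\le|P|V$, (10) follows. ∎

### C. Analysis of Hidden Motions

For the lower bound, we need a hidden motion of a special form.

**Lemma 5.** *Suppose $k\ge1$. There are $\alpha\ge0$ and a real function $q(t)=\sum_ie^{\mathrm i\omega_it}q_i$ such that $q(0)$ is $k$-hidden on $\mathbb R$. Here the $q_i$ are eigenvectors of $A$ in the complexification of $\mathcal N_+$, with distinct eigenvalues $\alpha+\mathrm i\omega_i$. Moreover, $\dot q=(A-\alpha I_n)q$, $\inf_t|q(t)|>0$, and $\bar Cq\not\equiv0$.*

*Proof.* Take $\xi$ as in Definition 2, and expand $e^{At}\xi$ in generalized eigenvectors. Let $\alpha$ be the smallest real part that occurs, and let $m$ be the highest power of $t$ occurring with that real part. Then
$$t^{-m}e^{-\alpha t}e^{At}\xi=q(t)+o(1)\qquad\text{as }t\to-\infty,$$
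where $q$ is a nonzero real sum of the stated form.

By simultaneous approximation, there are $t_l\to-\infty$ with $e^{\mathrm i\omega_it_l}\to1$ for all $i$. The vectors $t_l^{-m}e^{-\alpha t_l}e^{At_l}\xi$ are $k$-hidden on $(-\infty,-t_l]$ and converge to $q(0)$. Thus $q(0)$ is $k$-hidden on $\mathbb R$.

The differential equation for $q$ holds term by term. Linear independence of the $q_i$ gives $\inf|q|>0$. Finally, $\tilde Cq_i=0$, so detectability forces $\bar Cq_i\ne0$. ∎

Classical zero counting now bounds $k$. Related frequency thresholds appear in [5] and, for band-limited functions, in [19].

**Proposition 1.** *Suppose $\mathcal N_+\ne\{0\}$. Among the distinct eigenvalues of $A$ on $\mathcal N_+$, let $\omega$ be the largest imaginary part, and let $n_v$ be the largest number sharing a real part. Then*
$$k\le\min\{n_v-1,\ \lfloor\omega T_a/\pi\rfloor\}.$$
*Equality holds if $y_a$ is scalar and $n_v\le2$.*

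*Proof.* Assume $k\ge1$, and let $g\not\equiv0$ be a component of $\bar Cq$. It has real zeros of order at least $k$, with gaps at most $T_a$. It is a sum of at most $n_v$ exponentials, so the Vandermonde determinant gives $k\le n_v-1$.

Translate $g$ so that $g(0)\ne0$, and let $N(s)$ count its complex zeros of modulus at most $s$, with multiplicity. Then $N(s)\ge k(2s/T_a-1)$. Since $|g(\zeta)|\le ce^{\omega|\operatorname{Im}\zeta|}$, Jensen's formula gives
$$\int_0^r\frac{N(s)}s\,ds\le\frac{2\omega r}\pi+O(1).$$
Dividing by $r$ and letting $r\to\infty$ yields $k\le\omega T_a/\pi$.

For the last claim, only the case $\omega T_a\ge\pi$ needs proof. A real mode of frequency $\omega$ then has a scalar output whose zeros are $\pi/\omega\le T_a$ apart, so $k\ge1$. ∎

In particular, $k=0$ for every $T_a$ when the eigenvalues on $\mathcal N_+$ are real.

### D. Global Bound on Estimation Error

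**Theorem 1.** *Suppose Assumption 1 holds, and fix $T_a>0$. There are $c_u,c_l,\mu>0$, depending only on $A,\tilde C,\bar C,T_a$ and $\lambda$, such that the following hold for all $T_{na}>0$ and $\bar E,\delta\ge0$, with $\tau=\min\{1,T_{na}\}$.*

1. *With $\rho=\tau^{-2k}$, the observer (5) satisfies, for all $\mathcal T_a\in\mathcal M$ and $t\ge0$,*
$$|e(t)|\le c_u\big(e^{-\lambda t}\bar E+\tau^{-k}\delta\big).$$
2. *For each $\gamma>\Gamma$ there is $\rho$, independent of $\bar E$ and $\delta$, such that (5) satisfies, for all $\mathcal T_a\in\mathcal M$ and $t\ge0$,*
$$|e(t)|\le\gamma\bar E+c_u\big(\tau^{-k}+\sqrt\rho\,e^{-\mu t}\big)\delta .$$
3. *For every estimator, the supremum of $|e(t)|$ over $t\ge0$, $\mathcal T_a\in\mathcal D$, and admissible initial states and perturbations is at least*
$$\max\{\Gamma\bar E,\ c_l\tau^{-k}\delta\}.$$

*Proof. Item 1.* Substitute $\rho=\tau^{-2k}$ in (9) and (10).

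*Item 2.* Fix $T_{na}$. By (9) and (10), it suffices to show that, for large $\rho$,
$$e^{-\lambda t}(|P(t)|/\rho)^{1/2}\le\gamma\qquad\text{for all }t\ge0\text{ and }\mathcal T_a\in\mathcal M.$$
Suppose this fails for parameters $\rho_l\to\infty$, times $t_l$ and attacks with weights $w_l$. By (9), the $t_l$ are bounded. Dividing the functions in (8) by $\sqrt{\rho_l}$ gives $z_l$ with
$$|z_l(0)|\le1,\qquad J_{[0,t_l]}(z_l)\le1/\rho_l,\qquad e^{-\lambda t_l}|z_l(t_l)|>\gamma .$$
Pass to a subsequence with $t_l\to t_*$ and $z_l(0)\to\xi\in\mathbb B$. Variation of constants gives $\max_{[0,t_l]}|z_l-e^{Ft}\xi|\to0$. Therefore
$$|e^{At_*}\xi|\ge\gamma,\qquad\int_0^{t_l}\big(|\tilde Ce^{Ft}\xi|^2+w_l|\bar Ce^{Ft}\xi|^2\big)\,dt\to0 .$$

Since $\gamma>1$, we have $t_*>0$, and hence $\xi\in\mathcal N$. The second entry of (4) then forces $t_*>T_a$. Apply Lemmas 2 and 1 on $[0,T_a+2s]\subset[0,t_*)$, with $j=n-1$ and $\tau_l=\tau$. They give $e^{At}\xi\in\mathcal N\cap Z_n=\mathcal N_0$ for some $t$, so $\xi\in\mathcal N_0$. The third entry of (4) now gives $|e^{At_*}\xi|\le\Gamma$, a contradiction.

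*Item 3.* We use the usual two-point argument of minimax estimation; see, e.g., [8]. Call $z:[0,t_*]\to\mathbb R^n$ *masked* by an attack if $|z(0)|\le\bar E$ and
$$|\dot z-Az|,\ |\tilde Cz|,\ \sigma|\bar Cz|\le\delta\qquad\text{on }[0,t_*).$$
Let $x^0$ be the unperturbed solution from $\hat x_0$ for a given input. With suitable admissible perturbations, both $x^0+z$ and $x^0-z$ solve (2) for that input and produce the same data as $x^0$ on $[0,t_*)$. For one of them, $|e(t_*)|\ge|z(t_*)|$.

Under the attack $[0,T_a)$, the function $z(t)=\bar Ee^{At}\xi$ with $|\xi|\le1$ is masked in each of three cases:

- $t_*=0$;
- $\xi\in\mathcal N$ and $t_*\le T_a$;
- $\xi\in\mathcal N_0$.

This gives the bound $\Gamma\bar E$.

Next, let $\delta>0$. For a unit vector $\xi$ and small $c$, the function $z(t)=c\delta t\xi$ is masked on $[0,1]$. This settles the cases $k=0$ and $T_{na}\ge1$.

Suppose $k\ge1$ and $\tau=T_{na}$. Take $q$ from Lemma 5, translated so that $q(0)\in Z_k$. The set $\Theta=\{t\ge0:q(t)\in Z_k\}$ contains $0$, is locally finite and unbounded, and has gaps at most $T_a$. Hence
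$$\mathcal T_a:=[0,\infty)\setminus\big(\Theta+[0,\tau)\big)\in\mathcal D .$$
The derivatives of $\bar Cq$ of orders $0,\dots,k-1$ vanish on $\Theta$, and the $k$th derivative is bounded. By Taylor's formula, $|\bar Cq|\le c_0\tau^k$ outside $\mathcal T_a$, with $c_0>0$ independent of $\tau$. Define
$$z(t)=a\,\frac t{t_*}\,e^{\alpha(t-t_*)}q(t),\qquad a=\frac{\delta}{c_0\tau^k}.$$
Then $z(0)=0$ and $\tilde Cz=0$. Since $\alpha\ge0$, we also have $\sigma|\bar Cz|\le\delta$ on $[0,t_*]$. Finally,
$$|\dot z-Az|=\frac a{t_*}e^{\alpha(t-t_*)}|q(t)|\le\delta$$
for all large $t_*$. Thus $z$ is masked, and $|z(t_*)|\ge c_0^{-1}(\inf|q|)\,\tau^{-k}\delta$. ∎

The constant $c_u$ comes from a compactness argument and is not explicit. The bound (10) is explicit and can be evaluated online.

**Remark 1 (Comparison with (1)).** By item 3, the factor in (1) is never below $\Gamma$. It can be much larger.

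In [1], $\gamma_1(t)=c_1e^{-\bar\lambda_1t}$, where $c_1^2$ is the condition number of a matrix $P_1\succ0$ with
$$(A-LC)^\top P_1+P_1(A-LC)\preceq-2\bar\lambda_1P_1 .$$
Also, $\gamma_2(T_a)\ge\Gamma_a:=\max_{0\le t\le T_a}\|e^{At}\|_{\mathcal N}$. If $\Gamma_a>1$, the hypothesis of (1) therefore forces $\bar\lambda_1\ge(\ln\Gamma_a)/T_{na}$.

On $\ker C$, the matrix inequality and Cauchy–Schwarz give $|A\xi|_{P_1}\ge\bar\lambda_1|\xi|_{P_1}$, where $|\xi|_{P_1}^2=\xi^\top P_1\xi$. Iterating, $c_1|A|^j\ge\bar\lambda_1^j$ whenever $C,CA,\dots,CA^{j-1}$ have a common nonzero null vector. For $\Gamma_a>1$, this has two consequences.

- If $(C,A)$ is observable with observability index $\nu$, the factor in (1) is at least $\big(\ln\Gamma_a/(|A|T_{na})\big)^{\nu-1}$.
- If $(C,A)$ is not observable, then $\bar\lambda_1\le|A|$. No gains satisfy the hypothesis of (1) once $T_{na}<(\ln\Gamma_a)/|A|$.

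In both cases, Theorem 1 provides any factor above $\Gamma$, for every $T_{na}$.

## V. Observer-Based Feedback Law Design

### A. Construction of Sets of Initial Conditions

**Assumption 2 (Strict CBF).** The set $\mathcal U$ is nonempty, closed and convex. There is $h\in C^1(\mathbb R^n)$ such that $\bar X:=\{h\le0\}$ is a nonempty compact subset of $S$. Whenever $h(x)=0$, some $v\in\mathcal U$ satisfies $\nabla h(x)^\top(Ax+Bv)<0$.

Some hypothesis linking $S$ to the dynamics is unavoidable. For example, no input keeps a double integrator in a closed disc that misses the zero-velocity axis.

For convex constraints, Assumption 2 loses almost no initial states.

**Assumption 3.** The pair $(A,B)$ is stabilizable. The sets $S$ and $\mathcal U$ are compact and convex, with the origin in their interiors.

Let $\mathcal V$ be the set of states from which some $\mathcal U$-valued input keeps the undisturbed solution in $S$ forever. No controller is safe from a point outside $\mathcal V$, even with full state information. The next construction is a variant of standard approximations of invariant sets [20].

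**Lemma 6.** *Under Assumption 3, for each $\theta\in(0,1)$, Assumption 2 holds with a function $h$ such that $\theta\mathcal V\subset\operatorname{int}\bar X$.*

*Proof.* The set $\mathcal V$ is convex and contains $0$. It is compact, by weak-$*$ compactness of the inputs.

Choose $K$ and $\Lambda\succ0$ with $z^\top\Lambda(A+BK)z<0$ for $z\ne0$. Scale $\Lambda$ so that $\mathcal E=\{z:|z|_\Lambda\le1\}$ satisfies $\mathcal E\subset S$ and $K\mathcal E\subset\mathcal U$. Let $p(x)$ be the projection of $x$ onto $\theta\mathcal V$ in the norm $|\cdot|_\Lambda$, and set
$$h(x)=|x-p(x)|_\Lambda^2-(1-\theta)^2 .$$
Then $h\in C^1$, $\nabla h(x)=2\Lambda(x-p(x))$, and $\bar X=\theta\mathcal V+(1-\theta)\mathcal E\subset S$.

Let $h(x)=0$ and $z=x-p(x)$. Some $\theta\mathcal U$-valued input keeps the solution from $p(x)$ in $\theta\mathcal V$, and hence in the half-space $\{x':z^\top\Lambda(x'-p(x))\le0\}$. Let $v_0\in\theta\mathcal U$ be a limit point of the averages of this input over $[0,t]$ as $t\downarrow0$. Then $z^\top\Lambda(Ap(x)+Bv_0)\le0$.

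The input $v=v_0+Kz$ lies in $\theta\mathcal U+(1-\theta)\mathcal U=\mathcal U$, and
$$\nabla h(x)^\top(Ax+Bv)\le2z^\top\Lambda(A+BK)z<0. \qquad ∎$$

### B. QP-based Feedback Law Synthesis

The estimate can move quickly when measurements return. We therefore tighten the barrier condition for the true state, in the manner of [10], [11]. Let
$$G(x,v):=\nabla h(x)^\top(Ax+Bv)+\eta h(x).$$

Under Assumption 2, the function $x\mapsto\inf_{v\in\mathcal U}\nabla h(x)^\top(Ax+Bv)$ is upper semicontinuous and bounded above on $\bar X$. The part of $\bar X$ where it is nonnegative is compact, and $h<0$ there. Hence $\inf_{v\in\mathcal U}G(x,v)<0$ on $\bar X$ for large $\eta>0$. Fix such an $\eta$. By semicontinuity, there are $\beta,r>0$ with
$$\inf_{v\in\mathcal U}G(x,v)<-\beta\qquad\text{on }\bar X+2r\mathbb B. \tag{11}$$

Given a continuous nominal law $\kappa_0$, define on this set
$$\kappa(\hat x):=\arg\min\big\{|v-\kappa_0(\hat x)|^2:\ v\in\mathcal U,\ G(\hat x,v)\le-\beta\big\}. \tag{12}$$
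This is a quadratic program (QP) when $\mathcal U$ is polyhedral.

**Theorem 2.** *Suppose Assumption 1 holds, and fix $T_a>0$.*

1. *Under Assumption 2, there is $\varepsilon>0$, independent of $T_{na}$, with the following property. If $\bar E+\tau^{-k}\delta\le\varepsilon$ and $|x(0)-\hat x_0|\le\bar E$, then (5) with $\rho=\tau^{-2k}$ and $u=\kappa(\hat x)$ is safe from $\bar X$ against $\mathcal M$. The program (12) remains feasible for all $t\ge0$.*
2. *If $S$ is bounded and some controller is safe from $\hat x_0+\bar E\mathbb B$ against $\mathcal D$, then*
$$\max\{\Gamma\bar E,\ c_l\tau^{-k}\delta\}\le\tfrac12\operatorname{diam}S .$$

*Proof.* The feasible sets in (12) are convex and have a closed graph. They are lower semicontinuous in $\hat x$, because (11) lets us approximate every feasible point by strictly feasible ones. The minimizer is unique and locally bounded, so $\kappa$ is continuous.

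By uniform continuity, there is $\varepsilon'\in(0,r)$ such that
$$G(x,\kappa(\hat x))+\varepsilon'|\nabla h(x)|\le0\qquad\text{if }x\in\bar X+r\mathbb B\text{ and }|x-\hat x|\le\varepsilon' .$$
Put $\varepsilon=\varepsilon'/\max\{1,c_u\}$. Then $\delta\le\varepsilon'$, and Theorem 1 gives $|e|\le\varepsilon'$ as long as the solution exists.

While $x\in\bar X+r\mathbb B$, we therefore have $\frac d{dt}h(x)\le-\eta h(x)$. Thus $x$ cannot leave $\bar X$, and $\hat x$ stays in $\bar X+\varepsilon'\mathbb B$. The latter set is compact and interior to the domain of $\kappa$. Carathéodory's existence and continuation theorems complete item 1.

For item 2, let $x^0$ in the proof of Theorem 1, item 3, be an unperturbed closed-loop solution. For each masked $z$, the functions $x^0\pm z$ produce the same data, so they are also closed-loop solutions on $[0,t_*]$. Both lie in $S$, which gives $2|z(t_*)|\le\operatorname{diam}S$. The masked functions constructed there give the claim. ∎

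Thus, under Assumptions 1 and 2 with $S$ bounded and $\bar E\le\varepsilon/2$, the largest tolerable noise has exact order $T_{na}^k$ as $T_{na}\to0$. Under Assumption 3, the initial state may be anywhere in $\theta\mathcal V$, with $\varepsilon$ depending on $\theta$.

### C. Large Initial Uncertainty

Theorem 2 requires a small initial error. Suppose now that the controller knows only that $x(0)$ lies in a given compact set. For a compact set $X_0$ and $\xi\in X_0$, put $X_\xi:=X_0\cap(\xi+\mathcal N)$. Consider the following condition, which does not involve $T_{na}$.

**(C)** For each $\xi\in X_0$, a single input $u_\xi:[0,T_a]\to\mathcal U$ keeps all undisturbed solutions from $X_\xi$ in $\mathcal V$ on $[0,T_a]$.

**Theorem 3.** *Suppose $(C,A)$ is observable and Assumption 3 holds.*

1. *If some controller is safe from $X_0$ against $\mathcal D$, for $\delta=0$ and some $T_{na}$, then (C) holds.*
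2. *If (C) holds, then for every $\theta\in(0,1)$ and every $T_{na}>0$ there are $\delta>0$ and a controller that is safe from $\theta X_0$ against $\mathcal M$.*

*Proof.* During the attack $[0,T_a)$, all initial states in $X_\xi$ give the same data under a common input. A closed-loop input for $\xi$ is therefore a closed-loop input for all of them on that interval. Safe undisturbed solutions remain in $\mathcal V$, which proves item 1.

For item 2, take $\bar X$ from Lemma 6. For $s\in(0,T_a)$, let $u_\xi^s$ equal $\theta u_\xi$ on $[s,T_a]$ and zero on the rest of $[0,T_a+s]$. Suppose $\delta\le s$ and $\operatorname{dist}(x(0),\theta X_\xi)<s$. Since $\mathcal U$ and $\mathcal V$ are bounded, variation of constants shows that $u^s_\xi$ keeps $x$ within $O(s)$ of $\theta\mathcal V$ on $[0,T_a+s]$, uniformly in $\xi$. Fix $s$ so small that these solutions stay in $\bar X$.

The input on $[0,s)$ does not depend on $\xi$, so the controller may select $\xi$ at time $s$. Let $\Pi$ be the orthogonal projection onto $\mathcal N^\perp$. By compactness, each $\xi\in X_0$ has a radius $r_\xi>0$ such that
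$$x\in\theta X_0,\quad|\Pi(x-\theta\xi)|<2r_\xi\quad\Longrightarrow\quad\operatorname{dist}(x,\theta X_\xi)<s .$$
Cover $\Pi\theta X_0$ by finitely many open balls with centers $\Pi\theta\xi$ and radii $r_\xi$. Let $r_0$ be the smallest of these radii.

Least squares applied to $y_s$ on $[0,s)$ estimates $\Pi x(0)$ with error $O(\delta)$. Moving the estimate to a nearest point of $\Pi\theta X_0$ at most doubles this error, which is then below $r_0$ for small $\delta$. Select a covering ball containing that point, and apply its input $u_\xi^s$. Then $x$ stays in $\bar X$ up to time $T_a+s$.

The Gramians $\int_0^{T_a+s}\sigma\,e^{A^\top t}C^\top Ce^{At}dt$ are uniformly positive definite over $\mathcal M$. Otherwise, (3) and Lemma 1 with $j=n-1$ and $\tau_l=1$ would give a nonzero unobservable vector. Least squares therefore estimates $x(T_a+s)$ with error $O(\delta)$, uniformly in the attack.

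Start (5) and (12) from this estimate. The class $\mathcal M$ is invariant under time shifts, so Theorem 2 applies for small $\delta$. ∎

The noise level in Theorem 3 depends on $T_{na}$, and we claim no rate for it.

## VI. Examples

**Example 1 (The system of [1]).** Let $\dot x=(x_2,u)$, $y_s=x_2$ and $y_a=x_1$. Then $\mathcal N$ is the $x_1$-axis, on which $A$ vanishes. Hence $\Gamma=1$ and $k=0$ for every $T_a$. The factor certified in [1] is $2.65$, for $T_a=1.6$ and $T_{na}=0.047$. Theorem 1 gives any factor above $1$ for all $T_a$ and $T_{na}$, with an asymptotic noise gain bounded independently of $T_{na}$.

**Example 2 (Constant gains do not suffice).** Let
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad C=\bar C=\begin{bmatrix}1&0\end{bmatrix},\qquad T_a=4 .$$
Here $k=0$, so (5) with $\rho=1$ has overshoot and noise gain bounded independently of $T_{na}$.

Suppose that an observer as in [1], with a constant gain $L$ between attacks, achieves $|e(t)|\le\gamma|e(0)|$ against $\mathcal D$ for $\delta=0$. We show that $\gamma\ge1/(15T_{na})$.

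Put $\Psi=e^{(A-LC)T_{na}}$. Periodic attacks of length $t\in(0,4]$ show that $\Psi e^{At}$ has bounded powers. Its trace is then at most $2$ in modulus, so
$$|\operatorname{tr}\Psi+t\Psi_{21}|\le2e^{-t}.$$
Taking $t=2$ and $t=4$ gives $|\operatorname{tr}\Psi|<0.6$ and $|\Psi_{21}|<0.2$. Since $\det\Psi>0$, it follows that $\det(\Psi-I_2)=1-\operatorname{tr}\Psi+\det\Psi>0.4$.

Let $\psi=(\psi_1,\psi_2)$ be the second column of $\Psi-I_2$. Then
$$\det(\Psi-I_2)=(\operatorname{tr}\Psi-2-\psi_2)\psi_2-\Psi_{21}\psi_1 .$$
If $|\psi|\le0.1$, the right-hand side is at most $0.29$. Hence $|\psi|>0.1$. On the other hand, the second column of $A-LC$ is $(1,1)^\top$, so
$$|\psi|=\Big|\int_0^{T_{na}}e^{(A-LC)t}(1,1)^\top dt\Big|\le\sqrt2\,\gamma T_{na}.$$
This proves the claim.

**Example 3 (Every exponent occurs).** Fix $j\ge1$ and $\omega>0$. Let $(\bar C,A)$ be a minimal realization of the signal $\sin^j(\omega t/j)$, with no secured output. Its eigenvalues are $\mathrm i\omega(1-2i/j)$ for $i=0,\dots,j$. The signal has zeros of order $j$, spaced $j\pi/\omega$ apart. For $T_a=j\pi/\omega$ we get $k=j$, so both bounds of Proposition 1 are attained.

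The case $j=1$ is a harmonic oscillator. Its optimal noise gain stays bounded as $T_{na}\to0$ if $T_a<\pi/\omega$, and has order $1/T_{na}$ if $T_a\ge\pi/\omega$.

## VII. Conclusion and Future Work

For detectable linear systems under detected sensor DoS attacks, the infimal noise-free overshoot is $\Gamma$, and the optimal noise gain has order $\tau^{-k}$. The observer (5) approaches the first and attains the order of the second. With a strict CBF and a bounded safe set, it yields safety at noise levels within a constant factor of the best possible. Open questions include explicit values of the constants, their dependence on $T_a$ near a jump of $k$, and extensions to nonlinear plants.
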